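# Exact Conditions for the Embedding Theorem of Set Optimization in Complete Metrizable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convex cones in a complete metrizable topological vector space for which Kuroiwa's embedding of compact convex sets into an ordered vector space exists. For closed bounded convex sets in a Banach space with a solid pointed cone, his construction works exactly when, in addition, the space is reflexive.

## 1 Introduction

In set optimization the values of a set-valued map are compared as whole sets. The basic problem is

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S,$$

where each $F(x)$ lies in a space $Z$ ordered by a convex cone $L$, and $A\le^l B$ means $B\subset A+L$. For compact convex values, Kuroiwa [12, Theorem 3.1] reduces (SP) to the vector problem

$$\text{(EP)}\qquad \text{Minimize } \varphi(F(x))\quad\text{subject to } x\in S,$$

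where $\varphi$ is an additive order embedding into an ordered vector space. His duality and saddle point theorems are formulated in that space. The stated assumptions on $L$ are that it is solid, pointed and convex.

Such embeddings rest on cancellation laws, which go back to Rådström [14], Hörmander [9] and Urbański [16]. Recent versions cancel unbounded sets [7] or involve an ordering cone [4, 5]. These works concern closed sets, closed cones, or inclusions up to closure. In finite dimensions, lexicographic separation (see [13]) makes closedness unnecessary when a compact set is cancelled.

However, the relation $\le^l$ involves no closure, and familiar orders, such as the weak Pareto and lexicographic orders, are not closed. We find the exact range of Kuroiwa's reduction when $Z$ is complete and metrizable.

- **Compact convex values.** The embedding exists if and only if, for every closed subspace $H$, the cone $L\cap H$ is closed or is a solid cone in a closed subspace of finite codimension in $H$. This covers many nonclosed cones. But the theorem of [12], under its stated assumptions, fails in every infinite-dimensional Banach space. Deleting one ray from $\ell_\infty^+$ is enough.
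- **Closed bounded convex values.** In a nonreflexive Banach space, cancellation holds for a cone $L\ne Z$ if and only if its intersection with the closed unit ball is weakly compact. So it fails for every solid cone $L\neq Z$.
- **Existence.** For pointed $L$, all upper semicontinuous problems with compact domain and compact convex values have minimal solutions if and only if $L$ is closed under convergent series.

The ideas of testing a cone on all closed subspaces and of descending through supporting hyperplanes come from Sterna-Karwat's work on efficient points [15].

Section 2 contains the definitions. Section 3 treats compact values, Section 4 bounded values, and Section 5 existence.

## 2 Set Relations and Admissible Cones

Throughout, $Z$ is a real complete metrizable topological vector space, not necessarily locally convex. We fix a complete F-norm $|\cdot|$ for its topology, so that $|x+y|\le|x|+|y|$ and $|tx|\le|x|$ for $-1\le t\le1$. A *cone* is a convex cone containing the origin $\theta$, and $L$ is a cone in $Z$.

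Let $\mathcal C(Z)$ be the family of nonempty compact convex sets. If $Z$ is a Banach space, $U$ is its closed unit ball and $\mathcal B(Z)$ is the family of nonempty closed bounded convex sets. The construction in [12] uses the relation

$$(A,B)\sim(C,D)\iff A+D+L=B+C+L.$$

**Definition 2.1** A point $x_0\in S$ is a *minimal solution* of (SP) if $x\in S$ and $F(x)\le^lF(x_0)$ imply $F(x_0)\le^lF(x)$.

**Definition 2.2** A cone $P$ in a closed subspace $H$ is *thick in $H$* if $\operatorname{span}P$ is closed and of finite codimension in $H$, and $P$ has an interior point relative to $\operatorname{span}P$. The cone $L$ is *admissible* if, for every closed subspace $H$ of $Z$, the cone $L\cap H$ is closed or thick in $H$.

For closed cones in Banach spaces, thickness is the compactly epi-Lipschitzian property studied in [2].

Let $\mathcal F$ be $\mathcal C(Z)$ or $\mathcal B(Z)$. We say that *cancellation holds on $\mathcal F$* if $A+C\le^lB+C$ implies $A\le^lB$ for all $A,B,C\in\mathcal F$. One may test the points of $B$ separately and translate each of them to $\theta$. Thus cancellation fails exactly when some $A,C\in\mathcal F$ satisfy

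$$C\subset C+A+L,\qquad \theta\notin A+L.\tag{1}$$

**Lemma 2.1** (Rådström [14]) *If $D$ is nonempty and bounded, $M$ is convex and $D\subset D+M$, then $\theta\in\operatorname{cl}M$.*

*Proof.* Choose $c_n\in D$ with $c_{n-1}-c_n\in M$. Then $(c_0-c_n)/n$ lies in $M$ and tends to $\theta$. ∎

**Proposition 2.1** *Let $\mathcal F=\mathcal C(Z)$, or let $\mathcal F=\mathcal B(Z)$ with $Z$ a reflexive Banach space. The following are equivalent:*

(i) *cancellation holds on $\mathcal F$;*

(ii) *the relation $\sim$ is transitive on $\mathcal F^2$;*

(iii) *there is an additive, positively homogeneous map $\varphi$ from $\mathcal F$ into an ordered vector space such that $A\le^lB\iff\varphi(A)\le\varphi(B)$;*

(iv) *there is an additive map $\varphi$ from $\mathcal F$ into an ordered abelian group such that* (SP) *and* (EP) *have the same minimal solutions for every $F$ with values in $\mathcal F$.*

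*The implication* (ii)⇒(i) *holds for $\mathcal B(Z)$ in every Banach space.*

*Proof.* The family $\mathcal F$ is closed under addition. Assume (i). If $(A,B)\sim(C,D)\sim(A',B')$, then $A+B'+D+L=B+A'+D+L$, and cancelling $D$ gives (ii).

The usual construction [12, 14] now makes $\mathcal F^2/{\sim}$ a vector space. If $(A,B)\sim(A',B')$ and $B\le^lA$, then $B'+A\le^lA'+A$, so $B'\le^lA'$. Hence the condition $B\le^lA$ depends only on the class $[(A,B)]$, and it defines a pointed cone. The map $\varphi(A)=[(A,\{\theta\})]$ satisfies (iii), which implies (iv).

Now suppose that (1) holds, and put $A'=\operatorname{conv}(A\cup\{\theta\})$. This set is compact if $A$ is compact, and closed and bounded if $A$ is. We have $A'\le^lA$ and $A\not\le^lA'$. For $c\in C$, the convex set $A+C+L$ contains $c$ and $A+c$. Therefore

$$A'+C+L=A+C+L.$$

So $(A,A')\sim(C,C)\sim(\{\theta\},\{\theta\})$, while $(A,A')\not\sim(\{\theta\},\{\theta\})$. Thus (ii) fails.

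If (iv) held, the two-point problem with values $A',A$ would give $\varphi(A')<\varphi(A)$, and so $\varphi(A'+C)<\varphi(A+C)$. This is impossible, because both points are minimal in the problem with values $A'+C$ and $A+C$. ∎

## 3 Embedding Theorem for Compact Values

**Theorem 3.1** *The conditions of Proposition 2.1 hold on $\mathcal C(Z)$ if and only if $L$ is admissible.*

The first two lemmas prove sufficiency.

**Lemma 3.1** *Let $P$ be thick in a closed subspace $H$, and let $A\subset H$ be nonempty and convex with $\theta\notin A+P$. Then some nonzero continuous linear functional $f$ on $H$ is nonnegative on both $A$ and $P$.*

*Proof.* Put $N=\operatorname{span}P$. If the image of $A$ lies in an affine hyperplane of the finite-dimensional space $H/N$, take $f\neq0$ vanishing on $N$ and constant on $A$, with the appropriate sign.

Otherwise $A$ contains a simplex, possibly a point, whose direction space is a complement of $N$. Then $A+P$ has an interior point in $H$. The separation theorem gives a nonzero continuous $f$ with $f\ge0$ on $A+P$. As $P$ is a cone, $f\geq 0$ on $A$ and on $P$. ∎

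**Lemma 3.2** *If $L$ is admissible, no $A,C\in\mathcal C(Z)$ satisfy* (1). *In a Banach space, the same is true of nonempty weakly compact convex sets.*

*Proof.* In the second case, closedness and compactness below refer to the weak topology. This changes neither the closed convex sets nor the continuous linear functionals.

Suppose that (1) holds. Consider the pairs $(H,D)$, where $H$ is a closed subspace and $D\subset C$ is nonempty and closed, such that $D-D\subset H$ and

$$c\in D,\ c'\in C,\ a\in A,\ \ell\in L,\ c=c'+a+\ell\quad\Longrightarrow\quad c'\in D,\ \ a,\ell\in H.\tag{2}$$

One such pair is $(Z,C)$. By compactness, the componentwise intersection of a chain of such pairs is another. Zorn's lemma gives a minimal pair $(H,D)$.

Put $M=(A\cap H)+(L\cap H)$. By (1) and (2), $D\subset D+M$ and $\theta\notin M$. If $L\cap H$ were closed, $M$ would be closed, contradicting Lemma 2.1. So $L\cap H$ is thick in $H$. Lemma 3.1 gives a continuous $f\ne0$ on $H$ that is nonnegative on $A\cap H$ and on $L\cap H$.

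Fix $c_0\in D$, and let $D'$ be the set of minimizers of $c\mapsto f(c-c_0)$ on $D$. If $c\in D'$ is decomposed as in (2), then

$$0\ge f(c-c')=f(a)+f(\ell)\ge0.$$

Hence $c'\in D'$ and $a,\ell\in\ker f$. Also $D'-D'\subset\ker f$. Thus $(\ker f,D')$ is a strictly smaller pair, a contradiction. ∎

For necessity we must construct both sets in (1). The next lemma supplies $C$.

**Lemma 3.3** *Let $M$ be a convex subset of a closed subspace $N$. Assume that $\theta\in\operatorname{cl}M$ and that $\bigcup_{t>0}t^{-1}M$ is dense in $N$. Then $C\subset C+M$ for some $C\in\mathcal C(Z)$.*

*Proof.* Every $p\in N$ can be approximated by points $m/t$ with $m\in M$ and $t>0$ arbitrarily small. Indeed, take $m'/t'$ close to $p$, fix a small $s\in(0,1)$, and put $t=st'$ and $m=sm'+(1-s)m''$. Then $m/t\to m'/t'$ as $m''\in M$ tends to $\theta$.

Choose $\pi:\{1,2,\dots\}\to\{0,1,\dots\}$ with $\pi(k)<k$, taking every value infinitely often. Put $p_0=\theta$. Inductively choose $m_k\in M$ and $0<t_k<1/k$ such that

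$$p_k:=p_{\pi(k)}-m_k/t_k\quad\text{satisfies}\quad |p_k|<2^{-k}.$$

Define

$$C=\Big\{\sum_{k\ge0}s_kp_k:\ s_k\ge0,\ \sum_{k\ge0}s_k=1\Big\}.$$

Since $p_0=\theta$, this is a continuous affine image of $\{(s_k)_{k\ge1}:s_k\ge0,\ \sum s_k\le1\}$ with the product topology. So $C$ is compact and convex.

Given $c=\sum s_kp_k\in C$, choose $n$ with $s_n>0$, and then $k$ with $\pi(k)=n$ and $t_k<s_n$. Then $c-m_k=c-t_kp_n+t_kp_k\in C$. ∎

The next lemma makes room for $A$. For Banach spaces it is essentially contained in [2].

**Lemma 3.4** *Let $P$ be a closed cone in a closed subspace $H$, not thick in $H$. Then $P+E$ is meager in $H$ for every finite-dimensional subspace $E\subset H$.*

*Proof.* Put $N=P-P$ and write $E=E_1\oplus E_2$ with $E_1=E\cap N$. Let $Q_i$ be a polytope that is a neighborhood of $\theta$ in $E_i$. Then $P+E$ is the union of the closed sets $k(P+Q_1+Q_2)$, $k=1,2,\dots$.

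Suppose that $P+Q_1+Q_2$ has an interior point in $H$. Each vertex of $Q_1$ is a difference of points of $P$, so $p+Q_1\subset P$ for some $p\in P$. Hence $P+Q_2$ contains a nonempty open subset $O$ of $H$, and $H=N\oplus E_2$.

The projection $\rho$ onto $E_2$ along $N$ is bounded on $O$, hence continuous. So $N$ is closed. For $x\in O$, the set $(O-\rho x)\cap N$ is nonempty, open in $N$, and contained in $P$. Thus $P$ is thick, a contradiction. ∎

*Proof of Theorem 3.1.* Sufficiency is Lemma 3.2. Conversely, let $P_0=L\cap H$ be neither closed nor thick in $H$, and put $P=\operatorname{cl}P_0$. It suffices to find $A\in\mathcal C(Z)$ with $\theta\notin A+L$, and a set $M\subset A+L$ to which Lemma 3.3 applies.

*Case 1: $P$ is thick in $H$.* Put $N=\operatorname{span}P$. Since $P_0$ is not thick, there is $z\in\operatorname{int}_NP\setminus P_0$. Take $A=\{-z\}$ and $M=P_0-z$. The closure of $M$ is a neighborhood of $\theta$ in $N$, so Lemma 3.3 applies.

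*Case 2: $P$ is not thick in $H$.* Take $z\in P\setminus P_0$ and $z_j\in P_0$ with $z_j\to z$. We construct a compact convex set that meets $P$ only at $z$, but whose closed affine hull contains every $z_j$.

Let $(w_n)$ list each vector $z_j-z$ infinitely often. By Lemma 3.4 and Baire's theorem, we can choose $v_n\in H$ inductively with

$$|v_n-w_n|<1/n,\qquad \pm v_n\notin P+\operatorname{span}\{z,v_1,\dots,v_{n-1}\}.$$

Then $N:=\operatorname{cl}\operatorname{span}\{v_n\}$ contains every $z_j-z$. Considering the last nonzero coefficient, we also get

$$z+\sum_{k\le n}\alpha_kv_k\notin P\qquad\text{whenever }(\alpha_1,\dots,\alpha_n)\ne0.\tag{3}$$

Next choose positive numbers $\varepsilon_1,\delta_1,\varepsilon_2,\delta_2,\dots$ in this order. Take $\varepsilon_n$ with

$$|\varepsilon_nv_n|<2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}.$$

Let $\delta_n$ be the distance between $P$ and the compact set

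$$\Big\{z+\sum_{k\le n}t_k\varepsilon_kv_k:\ 1/n\le\max_{k\le n}|t_k|\le1\Big\}.$$

It is positive by (3). The set

$$W=\Big\{\sum_{k\ge1}t_k\varepsilon_kv_k:\ -1\le t_k\le1\Big\}$$

is compact, convex and symmetric.

Let $w\in W$ be given by a nonzero sequence $(t_k)$, and choose $n$ with $\max_{k\le n}|t_k|\ge1/n$. The terms with $k>n$ sum to a vector of F-norm at most $2^{-n}\delta_n$. Hence $z+w\notin P$. Since also $z\notin P_0$, and $z+W\subset H$, the set $z+W$ misses $L$. Thus $A:=W-z=-(z+W)$ satisfies $\theta\notin A+L$.

Finally, the convex set $M=(A+L)\cap N$ contains $W+z_j-z$ for every $j$. Hence $W\subset\operatorname{cl}M$. The positive multiples of $W$ cover $\operatorname{span}\{v_n\}$, so Lemma 3.3 applies. ∎

**Corollary 3.1** *For compact convex values, the following hold.*

(i) *If $\dim Z<\infty$, the embedding exists for every cone.*

(ii) *If $L$ is not thick in $Z$, the embedding exists if and only if $L$ is closed. This includes all finite-dimensional cones when $\dim Z=\infty$.*

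(iii) *If $\dim Z=\infty$ and $Z$ has a nonzero continuous linear functional, the embedding fails to exist for some solid pointed cone.*

*Proof.* In finite dimensions every cone is thick, which gives (i). For (ii), take $H=Z$ and note that closed cones are admissible. For (iii), take a continuous $f\ne0$ and a nonclosed pointed two-dimensional cone $Q\subset\ker f$. The cone $\{f>0\}\cup Q$ is solid and pointed, and $H=\ker f$ shows that it is not admissible. ∎

**Example 3.1** Let $P$ be a closed solid cone and $Q\subset P$ a closed cone. Then $L=\operatorname{int}P\cup Q$ is admissible: $L\cap H$ is solid in $H$ if $H$ meets $\operatorname{int}P$, and equals $Q\cap H$ otherwise. The lexicographic cone of $\ell_p$ is also admissible, because it contains an open half-space of every nonzero closed subspace.

**Example 3.2** Here is an explicit instance of (1) in $Z=\ell_\infty$. Let $L$ be either of the solid pointed cones

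$$\ell_\infty^+\setminus\{te_1:t>0\},\qquad \{x:x_n>0\text{ for all }n\}\cup\{\theta\}.$$

For $h(t)=\sum_{k\ge0}\gamma_kt^k$, put $u_h=\big((-1)^n4^{-n}h(1/n)\big)_{n\ge1}$. Define the compact convex sets

$$A=\{u_h-e_1:\ |\gamma_k|\le2^{-k}\text{ for all }k\},\qquad C=\Big\{x:\ q(x):=\sum_n4^nx_n^2\le1\Big\}.$$

If $h\ne0$, then $h(1/n)$ is eventually nonzero and of constant sign, so $e_1-u_h\notin\ell_\infty^+$. Also $e_1\notin L$. Thus $\theta\notin A+L$.

Let $c\in C\setminus\{\theta\}$. Then $c\in\ell_1$, and the Weierstrass approximation theorem gives a polynomial $h$ with $\beta:=\sum(-1)^nc_nh(1/n)>0$. For small $t>0$,

$$q(c-u_{th})=q(c)-2t\beta+t^2q(u_h)<1.$$

So every $c\in C$, including $\theta$, satisfies $q(c-u)<1$ for some $u\in A+e_1$. With $w=(4^{-n})_n$ and small $\varepsilon>0$,

$$c=(c-u-\varepsilon w)+(u-e_1)+(e_1+\varepsilon w)\in C+A+L.$$

**Remark 3.1** In a Banach space, the functional $\|[(A,B)]\|$ of [12] is the Hausdorff distance between $A+L$ and $B+L$. For closed $L$ it is a norm. For admissible nonclosed $L$ it is only a seminorm, since it vanishes on the nonzero class of $([\theta,z],\{\theta\})$ when $z\in\operatorname{cl}L\setminus L$.

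## 4 Embedding Theorem for Bounded Values

In this section $Z$ is a Banach space. The first theorem says that the closure in Rådström's lemma is needed for every set $A+L$ that is not already closed.

**Theorem 4.1** *Let $L$ be closed, $A\in\mathcal B(Z)$ and $b\in Z$. There is $C\in\mathcal B(Z)$ with $A+C\le^lb+C$ if and only if $b\in\operatorname{cl}(A+L)$.*

**Theorem 4.2** *Let $L\ne Z$ be any cone.*

(i) *If $Z$ is reflexive, cancellation holds on $\mathcal B(Z)$ if and only if $L$ is admissible.*

(ii) *If $Z$ is not reflexive, cancellation holds on $\mathcal B(Z)$ if and only if $L\cap U$ is weakly compact.*

Cones with $L\cap U$ weakly compact are the reflexive cones of [3].

A *convex series* of a bounded sequence $(y_n)$ is a sum $\sum s_ny_n$ with $s_n\ge0$ and $\sum s_n=1$. Put $K_j=\operatorname{cl}\operatorname{conv}\{y_n:n\ge j\}$. The set $\bigcap_jK_j$ does not change when a null sequence is added to $(y_n)$. We call $(y_n)$ *escaping* if this set is empty.

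**Lemma 4.1** *If $(y_n)$ is escaping, every $y\in K_1$ is a convex series of $(y_n)$.*

*Proof.* Approximate $y$ by finite convex combinations. Pass to a subsequence along which the $n$th weight converges, to $s_n$ say, for every $n$. With $r_j=1-\sum_{n<j}s_n$ we get

$$y-\sum_{n<j}s_ny_n\in r_jK_j.$$

If $\lim r_j>0$, these vectors divided by $r_j$ converge to a point of $\bigcap K_j$. Hence $r_j\to0$, and $y=\sum s_ny_n$. ∎

**Lemma 4.2** *Let $A\in\mathcal B(Z)$ with $\theta\notin A+\operatorname{cl}L$. Let $a_n\in A$ and $\ell_n\in L$ satisfy $a_n+\ell_n\to\theta$, and assume that every convex series of $(\ell_n)$ lies in $L$. Then* (1) *holds for some $C\in\mathcal B(Z)$.*

*Proof.* We may assume that $\|a_n+\ell_n\|\le2^{-n}$. The bounded sequence $(\ell_n)$ is escaping, since a point of $\bigcap K_j$ would lie in both $\operatorname{cl}L$ and $-A$. Therefore

$$p_n=\ell_n+\sum_{k>n}(a_k+\ell_k)$$

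is escaping too, and $p_n-p_{n+1}=a_{n+1}+\ell_n$.

Let $C=\operatorname{cl}\operatorname{conv}\{p_n\}$. By Lemma 4.1, each $c\in C$ is a convex series $\sum s_np_n$. Then

$$c=\sum s_np_{n+1}+\sum s_na_{n+1}+\sum s_n\ell_n\in C+A+L.\qquad∎$$

*Proof of Theorem 4.1.* We may take $b=\theta$. Necessity is Lemma 2.1. For sufficiency, take $C=\{\theta\}$ if $\theta\in A+L$, and use Lemma 4.2 otherwise. ∎

The next lemma combines classical arguments of Bishop and Phelps [1] and James [10].

**Lemma 4.3** *Let $P\ne Z$ be a closed cone such that $P\cap U$ is not weakly compact. Then $\theta\in\operatorname{cl}(A+P)\setminus(A+P)$ for some $A\in\mathcal B(Z)$.*

*Proof.* Let $P^+\subset Z^*$ and $P^{++}\subset Z^{**}$ be the successive dual cones. Then $P^+\ne\{0\}$ and $P^{++}\cap Z=P$.

*Step 1: there are $\zeta\in P^{++}\setminus Z$ and $g\in P^+\setminus\{0\}$ with $\zeta(g)=0$.*

The weak\* closure of $P\cap U$ contains some $\eta\in P^{++}\setminus Z$. For $w\in Z\setminus P$, the ray $\eta+tw$, $t\ge0$, leaves $P^{++}$. Replace $\eta$ by the last point of the ray in $P^{++}$. Then $\eta\notin Z$ is a boundary point of $P^{++}$, so

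$$\inf\{\eta(g):g\in P^+,\ \|g\|=1\}=0.$$

Fix $0<\varepsilon<\min\{1,\operatorname{dist}(\eta,Z)\}$ and a unit vector $g_0\in P^+$ with $\eta(g_0)<\varepsilon^2$. Ekeland's principle [6] gives $g\in P^+$ with $\|g-g_0\|\le\varepsilon$ that minimizes $\eta+\varepsilon\|\cdot-g\|$ on $P^+$. By the subdifferential sum rule, $g$ minimizes on $P^+$ some $\zeta\in Z^{**}$ with $\|\zeta-\eta\|\le\varepsilon$. These $\zeta$ and $g$ are as required.

*Step 2: with $R=\|\zeta\|$, the point $\zeta$ lies in the weak\* closure of $P\cap RU$.*

Let $f\in Z^*$ and $\beta=\sup_{P\cap U}f$. The functional $x\mapsto\inf_{p\in P}(\beta\|x+p\|-f(p))$ is finite and sublinear. A linear minorant $h$ of it satisfies $\|h\|\le\beta$ and $h-f\in P^+$. Hence $\zeta(f)\le\zeta(h)\le R\beta$, and the claim follows by separation.

*Step 3: construction of $A$.*

Take $\Phi\in Z^{***}$ vanishing on $Z$ with $\Phi(\zeta)=1$. By Goldstine's theorem and Step 2, choose alternately $f_n\in Z^*$ with $\|f_n\|\le\|\Phi\|$ and $x_n\in P\cap RU$ such that

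$$\zeta(f_n)>\tfrac12,\qquad |f_n(x_k)|<\tfrac1n\ \ (k<n),\qquad f_k(x_n)>\tfrac12\ \ (k\le n),\qquad g(x_n)<\tfrac1n.$$

The functionals $f_k$ tend to zero pointwise on the closed span of $(x_n)$. On the other hand, $f_k\ge\frac12$ on $\operatorname{cl}\operatorname{conv}\{x_n:n\ge k\}$. So $(x_n)$ is escaping.

Take $v$ with $g(v)=1$, and put $a_n=v/n-x_n$ and $A=\operatorname{cl}\operatorname{conv}\{a_n\}$. The sequence $(a_n)$ is escaping and $g(a_n)>0$. By Lemma 4.1, $g>0$ on $A$. Hence $\theta\notin A+P$, although $a_n+x_n\to\theta$. ∎

*Proof of Theorem 4.2.* Part (i) follows from Theorem 3.1 and Lemma 3.2.

For (ii), suppose first that $L\cap U$ is weakly compact, and let $A\in\mathcal B(Z)$. A convergent sequence in $A+L$ lies in some $A+r(L\cap U)$, which is weakly closed. So $A+L$ is closed, and Lemma 2.1 excludes (1).

Conversely, assume cancellation on $\mathcal B(Z)$. By Theorem 3.1, $L$ is closed or thick in $Z$. If it is closed, Lemma 4.3 and Theorem 4.1 show that $L\cap U$ is weakly compact.

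Suppose that $L$ is thick. Then $N=\operatorname{span}L$ is nonreflexive, and $P=\operatorname{cl}L$ contains a ball of $N$. So $P\cap U$ is not weakly compact. Also $P\ne Z$, because $\operatorname{int}_NP=\operatorname{int}_NL$ and $L\neq Z$. Take $A$ from Lemma 4.3.

Since $\operatorname{int}_NL$ is dense in $P$, there are $a_n\in A$ and $\ell_n\in\operatorname{int}_NL$ with $a_n+\ell_n\to\theta$. Every convex series of $(\ell_n)$ lies in $\operatorname{int}_NL+P\subset L$. Lemma 4.2 now contradicts cancellation. ∎

Together with Proposition 2.1, this settles the case of solid pointed cones.

**Corollary 4.1** *Let $L$ be a solid pointed cone in a nonzero Banach space $Z$. The relation $\sim$ is transitive on $\mathcal B(Z)^2$ if and only if $Z$ is reflexive and $L$ is admissible. In that case the embedding extends to $\mathcal B(Z)$.*

## 5 Existence Theorem

The purpose of the embedding is to transfer results from vector optimization. Outside the admissible cones, even the existence of solutions need not transfer. Sufficient conditions for existence in set optimization are given in [8], and the vector problem is treated in [15].

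**Definition 5.1** The cone $L$ is *series closed* if it contains the sum of every convergent series with terms in $L$.

For cones, this is the CS-closedness of Jameson [11].

**Theorem 5.1** *For a pointed cone $L$, the following are equivalent:*

(i) *$L$ is series closed;*

(ii) *whenever $S$ is a nonempty compact space and $F:S\to\mathcal C(Z)$ is upper semicontinuous,* (SP) *has a minimal solution.*

*Every admissible cone is series closed.*

*Proof.* Assume (i). By Zorn's lemma, it suffices to find a lower bound for each nonempty $T\subset S$ whose values form a chain. Direct $T$ by decreasing values, and let $\bar x$ be a cluster point of this net.

Fix $x_0\in T$ and $a_0\in F(x_0)$. By upper semicontinuity, there are $x_n\in T$ with

$$F(x_n)\le^lF(x_{n-1}),\qquad F(x_n)\subset F(\bar x)+\{z:|z|<1/n\}.$$

Choose $a_n\in F(x_n)$ with $a_{n-1}-a_n\in L$. A subsequence converges to some $a\in F(\bar x)$. Telescoping along it writes $a_0-a$ as a convergent series with terms in $L$. Thus $F(\bar x)\le^lF(x_0)$, which proves (ii).

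Conversely, let $\sum\ell_n=z\notin L$ with $\ell_n\in L\setminus\{\theta\}$. The tails $z_n=\sum_{k\ge n}\ell_k$ lie outside $L$ and tend to $\theta$. On $S=\mathbb N\cup\{\infty\}$, define the continuous map

$$F(n)=[\theta,z_n],\qquad F(\infty)=\{\theta\}.$$

Then $F(n+1)\le^lF(n)\le^lF(\infty)$. The second relation cannot be reversed, since $z_n\notin L$. Reversing the first would give $z_{n+1}=tz_n+\ell$ with $t\in[0,1]$ and $\ell\in L$, that is,

$$(1-t)z_{n+1}=t\ell_n+\ell.$$

For $t<1$ this puts $z_{n+1}$ in $L$, and for $t=1$ it contradicts pointedness. So no point is minimal.

Finally, for the same series, let $H$ be the closed span of the $\ell_n$. The cone $L\cap H$ is not closed. If it were thick in $H$, Lemma 3.1 with $A=\{-z\}$ would give a continuous $f\ne0$ on $H$ with $f(\ell_n)\ge0$ and $\sum f(\ell_n)\le0$. Then $f$ would vanish on $H$, a contradiction. So $L$ is not admissible. ∎

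The values in this counterexample are convex and form a chain. With the constant constraint $G\equiv\{-1\}\subset\mathbb R$, it therefore satisfies assumptions (A1)–(A3) of the duality theorem [12, Theorem 3.2].

**Example 5.1** The following solid pointed cones in $\ell_\infty$ have the same interior and the same closure. Here $c_{00}^+$ denotes the finitely supported nonnegative sequences.

| Cone | Embedding of $\mathcal C(Z)$ | Normed as in [12] | Property (ii) of Theorem 5.1 |
|---|---|---|---|
| $\ell_\infty^+$ | yes | yes | yes |
| $\operatorname{int}\ell_\infty^+\cup\{\theta\}$ | yes | no | yes |
| $\{x:x_n>0\text{ for all }n\}\cup\{\theta\}$ | no | no | yes |
| $\operatorname{int}\ell_\infty^+\cup c_{00}^+$ | no | no | no |

For all four cones, every nonempty compact set of vectors has a minimal point, obtained by minimizing $\sum2^{-n}x_n$.
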